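# A dimension gap in the optimal rate of random gradient-descent schedules at high confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study gradient descent on convex 1-smooth functions when $N$ nonnegative steps are drawn at random before the run and the terminal error must be small with probability $1-\delta$. In dimension one we construct a schedule with error $O(N^{-2}\log^6N\,\log^2(2/\delta))$, without strong convexity. The bound extends to separable functions on $\mathbf R^d$, with $\delta$ replaced by $\delta/d$. In dimension two, for large $N$ and $\delta\le 1/(20\log N)$, no random nonnegative schedule guarantees an error below $N^{-2}\min\{N,1/\delta\}^{c}$, where $c>0$ is absolute. Thus, at every polynomially small failure probability, the optimal exponent equals 2 on the line and is strictly smaller in the plane.

## 1 Random schedules

Write $\mathcal F_d$ for the convex functions on $\mathbf R^d$ that attain their minimum and have a 1-Lipschitz gradient. An *instance* consists of $f\in\mathcal F_d$, a minimizer $x_\star$, and a point $x_0$ with $\|x_0-x_\star\|\le1$. A *random schedule* is a random vector $h\in[0,\infty)^N$ whose law does not depend on the instance. It generates

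$$x_k=x_{k-1}-h_k\nabla f(x_{k-1}),\qquad 1\le k\le N. \tag{1}$$

The steps may depend on one another in any way. The best error that can be guaranteed with confidence $1-\delta$ is

$$Q_d(N,\delta)=\inf\left\{\varepsilon:\ \begin{array}{l}\text{some random schedule has } \Pr[f(x_N)-f(x_\star)>\varepsilon]\le\delta\\ \text{for every instance in dimension } d\end{array}\right\}. \tag{2}$$

We prove that, for every fixed $\eta>0$ and all large $N$,

$$Q_1(N,N^{-\eta})=N^{-2+o(1)},\qquad Q_2(N,N^{-\eta})\ge N^{-2+c\min\{1,\eta\}}. \tag{3}$$

Bell [1] exhibits, at every horizon from three onward, positive schedules whose planar worst case exceeds their scalar worst case by a fixed amount. The gap (3) concerns optimal schedules, and it changes the exponent.

In unrestricted dimension, the optimal deterministic exponent is $\log_2(1+\sqrt2)\approx1.2716$ [2, 3, 4]. Random schedules attain the exponents $1.275$ [5] and $1.277$ [6] in expectation, and [6] reports that $1.32$ is possible. For separable *strongly* convex functions, Altschuler and Parrilo [7] show that independent inverse-arcsine steps attain the fully accelerated asymptotic rate almost surely. They ask whether this persists without separability. Our results settle the analogous question for merely convex functions at high confidence, and for all nonnegative random schedules.

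Our step law is a tilted, scale-free form of the law in [7], and we use their idea of averaging $\log|1-\lambda h|$ over the step. Bounds on long steps obtained from scalar quadratics appear in [4, 8]. Using a linear piece to time an overshoot is an idea from [9], and the final averaging is Yao's principle [10]. The new ingredients concern temporary growth of the iterates. On the line, suitably spaced steps cannot carry the iterate into a distant region of small slope. In the plane, a second coordinate can make a temporary growth permanent.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We use the classical Mellin and Poisson integrals

$$\int_0^\infty\frac{\log|1-y|}{y^{1+\alpha}}\,dy=\frac\pi\alpha\cot\pi\alpha\qquad(0<\alpha<1), \tag{4}$$

$$\int_0^\infty\log|1-\lambda a|\,\frac{\sqrt t\,d\lambda}{\pi\sqrt\lambda\,(t+\lambda)}=\log(1+ta)\qquad(a\ge0,\ t>0). \tag{5}$$

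The measure in (5) is a probability measure with median $t$.

## 2 The scalar construction

Let $H$ exceed a sufficiently large absolute constant, and set

$$\epsilon=\frac1{\log H},\qquad \alpha=\frac12+\epsilon,\qquad K=C_1\log^2H,\qquad S=KH. \tag{6}$$

The constant $C_1$ is fixed in Lemma 2. We may assume $\epsilon\le1/4$ and $2\le K\le H$.

Let $Z=1$ with probability $1-p$. With probability $p$, draw $Z$ from the density $\alpha z^{-1-\alpha}$ on $[1,\infty)$. A *step with cap* $\kappa\in[1,H]$ equals $Z$ if $Z\le\kappa$, and equals 1 otherwise.

**Lemma 1 (One-step contraction).** *There are absolute constants $p,c_1,c_2\in(0,1/2]$ with the following property. Put $\theta=c_1\epsilon$ and $\tau=c_2\epsilon^2/S$. A step $h$ with any cap $\kappa\in[1,H]$ satisfies*

$$\mathbf E\left[|1-\lambda h|^\theta e^{\tau h}\right]\le1\qquad(1/S\le\lambda\le1). \tag{7}$$

*Proof.* Put $k(y)=|1-y|^\theta-1$ and $I(Y)=\int_0^Yk(y)y^{-1-\alpha}dy$. Apply $e^v-1\le v+v^2\max\{1,e^v\}$ with $v=\theta\log|1-y|$. Since $\theta\le1/4$ and $1/2\le\alpha\le3/4$, formula (4) gives

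$$I(\infty)\le-\pi^2\theta\epsilon+C\theta^2\le-\theta\epsilon$$

when $c_1$ is small. On $[0,1]$ we have $k(y)\le-\theta y$. The function $I$ decreases on $[0,2]$ and increases afterward, so $I(Y)\le\max\{I(1),I(\infty)\}$ for $Y\ge1$. Consequently,

$$I(Y)\le-\theta\epsilon\min\{1,Y\}^{1-\alpha}\qquad(Y>0). \tag{8}$$

For $0<z<1$, convexity in $\lambda$ gives

$$-k(\lambda z)\le-\theta\log(1-\lambda z)\le-\theta\lambda\log(1-z).$$

Hence $\int_0^1k(\lambda z)\alpha z^{-1-\alpha}dz\ge-C\theta\lambda$. The atom at $h=1$ contributes at most $-(1-p)\theta\lambda$ to $\mathbf E\,k(\lambda h)$. For small $p$, the atom therefore compensates for the absence of the density on $(0,1)$. By (8),

$$\mathbf E\,k(\lambda h)\le p\alpha\lambda^\alpha I(\kappa\lambda)\le-\frac{p\theta\epsilon}2\min\{\lambda^\alpha,\lambda\kappa^{1-\alpha}\}\le-\frac{p\theta\epsilon}{2S}\kappa^{1-\alpha}.$$

The last inequality uses $\lambda\ge1/S$ and $\kappa\le S$.

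Finally, $|1-\lambda h|^\theta\le H^\theta\le e$, $e^{\tau h}-1\le2\tau h$, and $\mathbf E\,h\le4\kappa^{1-\alpha}$. Inserting the factor $e^{\tau h}$ thus adds at most $8e\tau\kappa^{1-\alpha}$ to the expectation. A small $c_2$ gives (7). □

We now choose the caps so that long steps are kept apart. Write

$$t_k=\sum_{i\le k}h_i,\qquad s_{ik}=1+t_{k-1}-t_i\quad(0\le i<k).$$

Fix a target mass $T\ge H\log H$. Given $h_1,\dots,h_{k-1}$, define

$$r_k=\min\left\{H,\ 1+t_{k-1},\ \max\left\{1,\frac{T-t_{k-1}}2\right\}\right\},$$

$$\kappa_k=\min\Big(\{r_k\}\cup\{Ks_{ik}:1\le i<k,\ h_i>Ks_{ik}\}\Big). \tag{9}$$

Draw $h_k$ with cap $\kappa_k$, using a fresh copy of $Z$. Stop at the first index $n$ with $t_n\ge T$. No information about the objective enters this procedure.

**Lemma 2 (Spacing and length).** *Every realization satisfies $1\le h_k\le H$ and*

$$h_k\le1+t_{k-1},\qquad h_k\le1+t_n-t_k,\qquad h_ih_k\le S\,s_{ik}\quad(1\le i<k) \tag{10}$$

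*for $1\le k\le n$. If $C_1$ is large enough, then $\mathbf E\,n\le CT/\sqrt H$.*

*Proof.* The first two inequalities in (10) follow from $h_k\le r_k$. By (9), at least one of $h_i,h_k$ is at most $Ks_{ik}$. The other is at most $H$, which proves the third inequality. Also $n\le T+1$.

We use the following observation twice. If each trial succeeds with conditional probability at least $\rho$, and at most $m$ successes can occur, then the expected number of trials is at most $m/\rho$.

Call step $k$ *free* if $\kappa_k=r_k$. A free step satisfies $h_k\ge r_k/2$ with conditional probability at least $cH^{-\alpha}$. At most $C(T/H+\log H)$ steps can satisfy this inequality. Indeed, each such step does one of three things:

- it adds at least $H/2$ to the mass;
- it multiplies $1+t_{k-1}\le H$ by at least $3/2$;
- it multiplies the remaining mass $T-t_{k-1}\le2H$ by at most $3/4$, while removing at least one unit.

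Since $H^\alpha=e\sqrt H$, the expected number of free steps is at most $CT/\sqrt H$.

Charge every other step $k$ to the index $i$ attaining the minimum in (9). Its cap is $Ks_{ik}\ge2s_{ik}$. With conditional probability at least $cs_{ik}^{-\alpha}$ it has $h_k\ge s_{ik}$, and then $s_{i,k+1}\ge2s_{ik}$. Condition on $h_1,\dots,h_i$. The expected number of steps charged to $i$ while $s_{ik}\in[2^j,2^{j+1})$ is at most $C2^{j\alpha}$. Only ranges with $2^j<h_i/K$ occur, so the expected total charge to $i$ is at most $C(h_i/K)^\alpha$.

Under every cap, $\mathbf E\,h^\alpha\le2\log H$. The expected number of charged steps is therefore at most $CK^{-1/2}(\log H)\,\mathbf E\,n$. For large $C_1$ this is at most $\mathbf E\,n/2$, which proves the lemma. □

## 3 Full acceleration on the line

Translate a scalar instance so that $x_\star=0$ and $f(0)=0$. Call a point $y$ *slow* if $S|f'(y)|\le|y|$. Lemma 1 applies at points that are not slow. The next lemma treats all remaining trajectories deterministically.

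**Lemma 3 (Slow points are barriers).** *Let a schedule with steps in $[1,H]$ satisfy (10). If any iterate is slow, then $f(x_n)\le1/S$.*

*Proof.* We may assume that no iterate is zero. Say that step $k$ *crosses* if $x_{k-1}x_k<0$. A step that does not cross increases neither $|x|$ nor $|f'(x)|$. If steps $i+1,\dots,k-1$ do not cross, then $|f'(x)|\le|x|$ gives

$$|x_i|\ge|x_{k-1}|+(t_{k-1}-t_i)|f'(x_{k-1})|\ge s_{ik}|f'(x_{k-1})|. \tag{11}$$

A crossing step $k$ has $|x_k|<h_k|f'(x_{k-1})|$. Taking $i=0$ in (11) and using (10), the first crossing lands in $[-1,1]$. If $i<k$ are consecutive crossings, then $x_{i-1}$ and $x_k$ have the same sign, and

$$|x_k|<\frac{h_ih_k}{s_{ik}}|f'(x_{i-1})|\le S|f'(x_{i-1})|. \tag{12}$$

Let $y=x_m$ be slow. By reflection, assume $y>0$. Every $x\in(0,y]$ satisfies $Sf'(x)\le y$. By (12), once an iterate lies in $(0,y]$, all later iterates are at most $y$. Likewise, once an iterate lies in $(0,y)$, all later iterates are less than $y$. The first positive iterate is at most 1, and $y$ is reached, so $y\le1$.

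If $x_n>0$, then $f(x_n)\le yf'(y)\le1/S$. Otherwise let $i>m$ be the last crossing. It satisfies $|x_i|\le h_if'(y)\le h_i/S$. Using (11) with $k=n+1$, and then (10),

$$f(x_n)\le|x_n|\,|f'(x_n)|\le\frac{x_i^2}{1+t_n-t_i}\le\frac{h_i}{S^2}\le\frac1S.\qquad\square$$

**Theorem 4 (The scalar rate).** *For all $N\ge2$ and $0<\delta<1$,*

$$Q_1(N,\delta)\le C\,\frac{\log^6N\,\log^2(2/\delta)}{N^2}. \tag{13}$$

*The bound is attained by a random schedule whose steps are all at least 1.*

*Proof.* Run the construction with $T=\tau^{-1}\log(2e/\delta)$, and fix an instance. Define

$$Y_k=|x_k|^\theta e^{\tau t_k}\,\mathbf 1\{\text{none of }x_0,\dots,x_{k-1}\text{ is slow}\}.$$

If $x_{k-1}$ is not slow, then $x_k=(1-\lambda_kh_k)x_{k-1}$ with $\lambda_k=f'(x_{k-1})/x_{k-1}\in[1/S,1]$. Both $\lambda_k$ and $\kappa_k$ are determined by the earlier steps. By Lemma 1, the process $Y_k$ stopped at the bounded time $n$ is a supermartingale. Hence $\mathbf E\,Y_n\le1$.

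Suppose $f(x_n)>1/S$. Lemma 3 shows that no iterate is slow, and smoothness gives $|x_n|\ge S^{-1/2}\ge1/H$. Thus $Y_n\ge e^{\tau T-1}=2/\delta$. This event has probability at most $\delta/2$.

By Lemma 2, there is an absolute $C_2\ge1$ with

$$\mathbf E\,n\le C_2\sqrt H\,\log^4H\,\log(2/\delta).$$

Choose $H$ so that the right side equals $N/2$. Condition the schedule on the event $n\le N$, which has probability at least $1/2$ and does not involve the instance. The failure probability is then at most $\delta$. Complete the schedule with unit steps, which do not increase $f$. Since $H\le N^2$, the error $1/S=1/(C_1H\log^2H)$ satisfies (13).

If no sufficiently large $H$ solves this equation, then $N\le C\log(2/\delta)$. In that case unit steps give $f(x_N)\le1/2$, and (13) holds with a larger constant. □

**Corollary 5 (Separable objectives).** *Let $f\in\mathcal F_d$ be a sum of univariate functions of the coordinates in some orthonormal basis, which need not be known. The schedule of Theorem 4 with parameter $\delta/d$ gives*

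$$f(x_N)-f(x_\star)\le C\,\frac{\log^6N\,\log^2(2d/\delta)}{N^2}\,\|x_0-x_\star\|^2$$

*with probability at least $1-\delta$.*

*Proof.* Each coordinate follows (1) for a function in $\mathcal F_1$. Rescale it by its initial distance, apply Theorem 4, take a union bound, and sum over the coordinates. □

## 4 Quadratic tests

For the lower bounds, fix a deterministic $h\in[0,\infty)^N$ and a number $L>0$, and put $a=h/L$. Consider a convex $L$-smooth function $F$ with minimum $F(0)=0$, and a starting point $z_0\ne0$. We say that $(F,z_0)$ *defeats* $a$ if gradient descent with steps $a$ gives

$$F(z_N)\ge\tfrac12\|z_0\|^2. \tag{14}$$

In that case $h$ has error at least $1/(2L)$ on the instance

$$f(z)=\frac{F(\|z_0\|z)}{L\|z_0\|^2},\qquad x_0=\frac{z_0}{\|z_0\|}.$$

Suppose one distribution of pairs $(F,z_0)$ in dimension $d$ defeats every $a$ with probability at least $\delta'$. Fubini's theorem then gives

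$$Q_d(N,\delta)\ge\frac1{2L}\qquad(\delta<\delta'). \tag{15}$$

Define

$$U(\lambda)=\sum_i\log|1-\lambda a_i|,\qquad A(t)=\sum_i\log(1+ta_i),\qquad B(t)=\sum_i\min\{1,ta_i\}.$$

These satisfy $U\le A$, $B\le2A$, and $B(t)\le2tA'(t)$. The quadratic $\lambda z^2/2$, started at 1, defeats $a$ exactly when $U(\lambda)\ge-\frac12\log\lambda$.

Given $M\ge1$, let $E$ be the set of such $\lambda$ in $[1/M,L]$. We say that $a$ *passes the quadratic test* if $\int_Ed\lambda/\lambda\le1/4$.

**Lemma 6 (Step counts).** *If $L\ge4M$ and $a$ passes the quadratic test, then*

$$B(t)\ge c\,t^{c}\qquad(2\le t\le L/2), \tag{16}$$

$$A(t)\le C\left(\frac N{\sqrt L}+\sqrt M\log M\right)\sqrt t\qquad(t\ge1/M). \tag{17}$$

*Proof.* For $1\le t\le L/2$, the set $J=[t,2t]\setminus E$ has length at least $t/2$. The mean of $\log|1-\lambda a_i|$ over $J$ is at least

$$\log(1+ta_i)-C\min\{1,ta_i\}.$$

This holds pointwise when $ta_i\le1/4$ or $ta_i\ge2$. In the intermediate range it follows from local integrability of the logarithm. Summing over $i$ and using $U\le-\frac12\log t$ on $J$ gives

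$$A(t)+\tfrac12\log t\le CB(t)\le2CtA'(t). \tag{18}$$

At $t=2$ this gives $B(2)\ge c$, and hence $A(2)\ge c$. Integrating (18) gives $A(t)\ge ct^c$, and its first inequality then proves (16).

At $t=L/2$, (18) gives $A(L/2)\le CN$. Therefore

$$A(\lambda)\le CN\big(1+\log(\lambda/L)\big)\qquad(\lambda\ge L). \tag{19}$$

Let $D=\sup_{t\ge1/M}A(t)/\sqrt t$, which is finite. By (5), $A(t)$ is the mean of $U$ under the measure in that formula. For $t\ge1/M$, split this mean into four parts.

- The range $\lambda<1/M$ has mass at most $1/2$, and there $U\le A(1/M)$. It contributes at most $D\sqrt t/2$.
- On $E$ we have $U\le D\sqrt\lambda$. This set contributes at most $D\sqrt t\int_Ed\lambda/\lambda\le D\sqrt t/4$.
- The rest of $[1/M,L]$ contributes at most $\frac12\log M\le\sqrt{Mt}\log M$.
- By (19), the range $\lambda>L$ contributes at most $CN\sqrt{t/L}$.

Dividing by $\sqrt t$ and taking the supremum proves (17). □

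**Corollary 7 (The scalar exponent is two).** *If $N\ge2$ and $\delta\le c/\log N$, then $Q_1(N,\delta)\ge cN^{-2}$.*

*Proof.* Take $M=1$. A schedule that passes the test has $c\le B(2)\le CN/\sqrt L$. No schedule passes when $L$ is a sufficiently large constant multiple of $N^2$. A quadratic with $\log\lambda$ uniform on $[0,\log L]$ then defeats every schedule with probability at least $1/(4\log L)$. Apply (15). □

## 5 Temporary growth

We next show that a schedule which passes a sufficiently demanding test amplifies some scalar trajectories. For $0<\psi\le1/10$, define

$$g(u)=u\left(1+\psi\sin\frac{\log|u|}{2\psi}\right),\qquad g(0)=0. \tag{20}$$

This function is odd, nondecreasing and 2-Lipschitz. For each $r>0$, the ratio $g(u)/u$ takes both values $1\pm\psi$ on $[e^{-4\pi\psi}r,r]$. For $y\ge0$, the image of $[-r,r]$ under the odd continuous map $u\mapsto u-yg(u)$ therefore contains $[-m(y)r,m(y)r]$, where

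$$m(y)=\begin{cases}1-(1+\psi)y,&0\le y\le1/2,\\ e^{-4\pi\psi}\big(|1-y|+\psi y\big),&y>1/2.\end{cases} \tag{21}$$

Both $m(y)$ and the Lipschitz constant of the map are at most $1+2y$. We compare growth with sensitivity through

$$w(y)=\log m(y)-\psi\log(1+2y).$$

Note that $w\le0$ on $[0,3/2]$.

**Lemma 8 (A gain over quadratics).** *There are absolute constants $\psi\in(0,1/10]$ and $\beta\in(1/2,3/5]$ such that*

$$\int_Y^\infty\frac{w(y)}{y^{1+\beta}}\,dy\ge c\min\{1,Y^{-\beta}\}\qquad(Y>0). \tag{22}$$

*Proof.* Definition (21) gives

$$w(y)\ge\log|1-y|+\mathbf 1_{\{|1-y|<1/2\}}\log\left(1+\frac\psi{2|1-y|}\right)-C\psi\log(1+y), \tag{23}$$

with $C$ independent of $\psi$. Integrate against $y^{-3/2}dy$. The first term gives zero by (4). The second gives at least $c\psi\log(1/\psi)$, and the third gives at least $-C\psi$. The total is positive for small $\psi$.

Now let $Y\ge3/2$ and $1/2\le\beta\le3/5$. Since $y-1\ge y/3$ for $y\ge Y$, (23) bounds the integral in (22) from below by

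$$Y^{-\beta}\left[\frac1\beta\left(\log\frac Y3+\frac1\beta\right)-C\psi(1+\log Y)\right].$$

Because $1/\beta-\log3\ge1/2$, this is at least $cY^{-\beta}$ for small $\psi$.

Fix $\psi$ satisfying both requirements. By continuity, $\int_0^\infty w(y)y^{-1-\beta}dy>0$ for some $\beta\in(1/2,3/5]$. For $Y\le3/2$, removing the range $(0,Y)$ cannot decrease this integral. This proves (22). □

**Lemma 9 (A window of growth).** *There is an absolute constant $C_3$ with the following property. Let $M$ be sufficiently large, let $L=N^2/M\ge4M$, and put $P=M^{C_3}$. If $a$ passes the quadratic test, then $\sum_ia_i\le P$. Moreover, for every $\lambda$ in a set $\Gamma\subset[M,P]$ of measure at least $1/P$, there are indices $1\le j<n\le N$ and an interval $I\subset[-P^{-2},P^{-2}]$ of length $P^{-18/\psi}$ such that:*

1. *$a_j>1/P$;*
2. *at most $(18/\psi)\log P$ indices $i\in(j,n]$ satisfy $\lambda a_i>1$;*
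3. *every trajectory $v_i=v_{i-1}-\lambda a_ig(v_{i-1})$, $j<i\le n$, with $v_j\in I$ has $|v_n|\ge P^9$.*

*Proof.* By (17), $A(t)\le M\sqrt t$ for $t\ge1/M$, and $A(1/M)\le C\log M$. The second bound gives $1+\sum_ia_i/M\le M^C$. Hence $\sum_ia_i\le P$ when $C_3$ is large.

Put $G(\lambda)=\sum_iw(\lambda a_i)$. Substituting $y=\lambda a_i$ in each nonzero term, and using (22) and (16),

$$M^\beta\int_M^\infty\frac{G(\lambda)}{\lambda^{1+\beta}}\,d\lambda\ge c\sum_i\min\{1,Ma_i\}^\beta\ge cB(M)\ge cM^c. \tag{24}$$

On this range $G(\lambda)\le A(2\lambda)\le2M\sqrt\lambda$. Since $\beta>1/2$, we can fix $C_3$ so that the range $\lambda>P$ contributes at most 1 to (24). Let

$$\Gamma=\{\lambda\in[M,P]:G(\lambda)\ge20\log P\}.$$

The rest of $[M,P]$ contributes at most $40\log P$. The integrand, including the factor $M^\beta$, is at most $2\sqrt M$. For large $M$, the measure of $\Gamma$ is therefore at least $M^{-1/2}\ge1/P$.

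Fix $\lambda\in\Gamma$, and consider the partial sums $\sum_{i\le k}w(\lambda a_i)$ for $0\le k\le N$. Let $j-1$ be the last index at which they are minimal. Then $j\le N$ and $w(\lambda a_j)>0$. Thus $\lambda a_j>3/2$, which proves the first claim.

Every index satisfies $w(\lambda a_i)\le\log m(\lambda a_i)\le3\log P$. Hence $\sum_{j<i\le k}w(\lambda a_i)$ is at least $-3\log P$ for all $k\ge j$, and at least $17\log P$ for $k=N$. There is consequently a first index $n$ with $\prod_{j<i\le n}m(\lambda a_i)\ge P^{12}$, and this product is at most $P^{15}$. The definition of $w$ now gives

$$\prod_{j<i\le n}(1+2\lambda a_i)\le P^{18/\psi}. \tag{25}$$

This proves the second claim.

The map $v_j\mapsto v_n$ takes some point of $[-P^{-2},P^{-2}]$ to $P^{10}$. By (25), it is $P^{18/\psi}$-Lipschitz. Any subinterval of length $P^{-18/\psi}$ containing that point satisfies the third claim. □

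## 6 The planar gap

The second coordinate has two tasks. It holds the scalar trajectory still until the window begins, and it retains the growth after the window ends.

Let $q$ be the convex function that vanishes on $(-\infty,0]$ and has $q'(s)=\min\{1,P^2s\}$ for $s\ge0$. Let $\varphi(0)=0$, and let $\varphi'$ be $\lambda g$ truncated to the range $[-P^7,P^7]$. For $\lambda\in[M,P]$ and $R\in[P^5,2P^5]$, define

$$F(x,u)=\varphi(u)+q\big(x-\varphi(u)\big)+P^7\big[q(x+u-R)+q(x-u-R)\big]+q(-x-P). \tag{26}$$

The function $(x,s)\mapsto s+q(x-s)$ is convex and nondecreasing in $s$, so $F$ is convex. Also $F\ge0=F(0,0)$. The bounds on $q'$, $\varphi'$ and their Lipschitz constants show that $F$ is $P^{17}$-smooth for large $P$. We will use

$$-1\le\partial_xF\le2P^7+1,\qquad|\partial_uF|\le2P^7,\qquad F(x,u)\ge-x-P-1, \tag{27}$$

$$\partial_xF(x,u)\ge P^7-1\qquad\text{when }x+|u|\ge R+1. \tag{28}$$

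**Lemma 10 (Retaining the growth).** *Assume the hypotheses of Lemma 9 and $L\ge P^{17}$. Choose*

$$\lambda\in[M,P],\qquad R\in[P^5,2P^5],\qquad x_0\in[0,P],\qquad u_0\in[-P^{-2},P^{-2}]$$

*independently and uniformly. Then $F$, started at $(x_0,u_0)$, defeats $a$ with probability at least $M^{-C}$.*

*Proof.* We impose four conditions in turn. First, let $\lambda\in\Gamma$, and take $j,n,I$ from Lemma 9. Second, let $u_0\in I$, and let $v_j=u_0,\dots,v_n$ be the scalar trajectory of that lemma. Third, require

$$\frac1{2P}\le x_0-\sum_{i<j}a_i\le\frac1P. \tag{29}$$

These values of $x_0$ lie in $[0,P]$, because $a_j>1/P$ and $\sum_ia_i\le P$.

Fourth, require that no index $i\in(j,n]$ with $\lambda a_i>1$ has $|v_i|\in(R,R+P^4]$. There are $O(\log P)$ such indices, so this holds for at least half of the values of $R$. Together, the four conditions have probability at least

$$P^{-2}\cdot P^{-18/\psi}\cdot\frac1{2P^2}\cdot\frac12\ge M^{-C}.$$

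We show that they imply (14).

*Waiting.* Whenever $1/(2P)\le x\le P$, the bound $\varphi(u_0)\le P^{-3}$ gives $\nabla F(x,u_0)=(1,0)$. By (29), the first $j$ steps all use this gradient. They end with $u_j=u_0$ and $-P\le x_j<0$.

*Growth.* Whenever $|u|\le R$, we have $\nabla F(x_j,u)=(0,\lambda g(u))$. Let $k$ be the first index with $|v_k|>R$. It exists because $|v_n|\ge P^9$. The planar trajectory therefore reaches $(x_k,u_k)=(x_j,v_k)$.

Since $0\le g(v)/v\le2$, step $i$ can increase $|v|$ only if $\lambda a_i>1$. The fourth condition thus gives $|u_k|>R+P^4$. On the other hand, $|v_k|\le(1+2P^2)R<P^9$, so some later step has $\lambda a_i>1$. In particular,

$$x_k+|u_k|\ge R+P^4-P,\qquad\sum_{i>k}a_i\ge\frac1P. \tag{30}$$

*Retention.* Let $l>k$ be the first index with $x_l+|u_l|<R+1$, and put $l=N$ if there is none. Write $s=\sum_{k<i\le l}a_i$. By (27), step $i$ changes $x+|u|$ by at most $5P^7a_i$. If the index exists, (30) gives $5P^7s\ge P^4-P-1$. If it does not exist, (30) gives $s\ge1/P$. In either case, (28) yields

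$$x_l\le-(P^7-1)s\le-P^3.$$

Since $\partial_xF\ge-1$ everywhere, the remaining steps increase $x$ by at most $P$ in total. Therefore

$$F(x_N,u_N)\ge P^3-2P-1\ge\tfrac12(x_0^2+u_0^2).\qquad\square$$

**Theorem 11 (The planar lower bound).** *There is an absolute $c>0$ such that, for all sufficiently large $N$ and all $0<\delta\le1/(20\log N)$,*

$$Q_2(N,\delta)\ge\frac{\min\{N,1/\delta\}^{c}}{N^2}. \tag{31}$$

*The same bound holds in every dimension $d\ge2$.*

*Proof.* Put $M=\min\{N,1/\delta\}^{2c}$ and $L=N^2/M$, with $c$ small. Then $L\ge P^{17}\ge4M$ for large $N$. Also $M\to\infty$ as $N\to\infty$, uniformly in the stated range of $\delta$.

With probability $1/2$, choose the random pair of Lemma 10. Otherwise choose the quadratic $\lambda x^2/2$ on $\mathbf R^2$, started at $(1,0)$, with $\log\lambda$ uniform on $[-\log M,\log L]$. This interval has length $2\log N$. The resulting distribution does not depend on the schedule.

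A schedule that fails the quadratic test is defeated with probability at least $1/(16\log N)$. A schedule that passes it is defeated with probability at least $M^{-C}/2$. Both numbers exceed $\delta$ when $c$ is small and $N$ is large. By (15),

$$Q_2(N,\delta)\ge\frac M{2N^2}\ge\frac{\sqrt M}{N^2},$$

which is (31). Adding unused coordinates gives the statement for $d>2$. □

Taking $\delta=N^{-\eta}$ in Theorem 4, Corollary 7 and Theorem 11 proves (3).

**Scope.** The results concern nonnegative steps and the terminal iterate. The constant in (31) is not optimized, and the exact planar exponent is not determined. The polynomial separation requires a polynomially small failure probability. We do not prove a separation at constant failure probability or for the expected error. No step of the proofs relies on computer calculation.

## References

[1] L. Bell, *Dimension gaps for positive gradient-descent schedules from horizon three onward*, September 2026.

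[2] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization*, Mathematical Programming 213 (2025), 1105–1118.

[3] Y. Ye and K. Liu, *Silver rate is (almost) optimal for gradient descent*, arXiv:2609.09152.

[4] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100.

[5] M. Divilkovskiy, *Adaptive gradient descent breaks the silver rate*, arXiv:2612.38130.

[6] B. Grimmer, K. Shu, and A. L. Wang, *On randomization in smooth convex optimization and beating the silver exponent*, arXiv:2612.42935.

[7] J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790.

[8] C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He, *Lower bounds for anytime acceleration of gradient descent*, arXiv:2607.02053.

[9] G. Kornowski and O. Shamir, *Open problem: anytime convergence rate of gradient descent*, arXiv:2406.13888.

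[10] A. C.-C. Yao, *Probabilistic computations: toward a unified measure of complexity*, Proceedings of the 18th Annual Symposium on Foundations of Computer Science (1977), 222–227.
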